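\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tikz,hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}

\title{Strong Log-Concavity Can Be Triply Exponentially Far\\ from Max-Hereditary Log-Submodularity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that making a strongly log-concave distribution on $n$ binary variables log-submodular costs a factor of exactly $2^{\lfloor n^2/4\rfloor/2}$ in the worst case. If log-submodularity must also survive external fields and the elimination of variables by maximization, the cost is still finite, but it grows to $2^{2^{2^{n\pm O(\log n)}}}$.
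\end{abstract}

\section{Introduction}

Let $V$ be a set of $n\ge2$ elements. A distribution $p$ on the subsets of $V$ has generating polynomial
\[
g_p(x)=\sum_{S\subseteq V}p(S)\,x^S,\qquad x^S=\prod_{v\in S}x_v .
\]
We write $S+v$ and $S-v$ for adding and removing an element, and $t_+=\max(t,0)$.

\begin{definition}[\cite{gurvits,alov,bh}]
The distribution $p$ is strongly log-concave (SLC) if $g_p$ and all its nonzero partial derivatives, of every order, are log-concave on $\R^V_{>0}$.
\end{definition}

\begin{definition}
A function $q:2^V\to\R_{\ge0}$ is log-submodular if $q(S\cup T)q(S\cap T)\le q(S)q(T)$ for all $S,T$. It is max-hereditarily log-submodular (MLS) if, for every $W\subseteq V$ and every external field $\lambda\in\R_{>0}^W$, the max-marginal
\[
S\longmapsto\max_{I\subseteq W}\,q(S\cup I)\,\lambda^I\qquad(S\subseteq V\setminus W)
\]
is log-submodular.
\end{definition}

\begin{definition}
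If $p$ and $q$ have the same support, their distortion is $\dist(p,q)=\max(p/q)\cdot\max(q/p)$, with both maxima taken over that support. Otherwise $\dist(p,q)=\infty$.
\end{definition}

With mode finding in mind, Robinson, Sra and Jegelka \cite{rsj} conjectured that SLC distributions are log-submodular. Gotovos \cite{gotovos} refuted this with an example on three elements that misses the inequality by a factor $4/3$. We determine how far such counterexamples can be pushed.

\begin{theorem}\label{thm:one}
\begin{enumerate}
\item[(a)] With $p$ ranging over SLC distributions and $q$ over log-submodular ones,
\[
\sup_p\,\inf_q\,\dist(p,q)=2^{\lfloor n^2/4\rfloor/2}.
\]
\item[(b)] For an everywhere positive SLC distribution $p$, polynomially many value queries find a set $S$ with $p(S)\le2^{n^2/8}\min p$. For any fixed $\varepsilon>0$, achieving the factor $2^{(1/8-\varepsilon)n^2}$ with probability $1/2$ takes $2^{\Omega(n)}$ queries.
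\end{enumerate}
\end{theorem}

Summing out variables under an external field preserves SLC, and each such sum is within a factor $2^n$ of its largest term. Hence any one max-marginal of an SLC distribution can be repaired at cost $2^{n^2/8+n}$. Our main result is the cost of repairing all of them at once.

\begin{theorem}\label{thm:two}
Let $\Gamma(n)=\sup_p\inf_q\dist(p,q)$, where $p$ is SLC and $q$ is MLS. Let $\Gamma(n,k)$ be the same quantity for $p$ supported on sets of size $k$. There is an absolute constant $c_0$ such that, whenever $\binom nk\ge n^{c_0}$,
\[
n^{-c_0}\binom nk\ \le\ \log_2\log_2\Gamma(n,k)\ \le\ n^{c_0}\binom nk .
\]
Moreover, $\log_2\log_2\log_2\Gamma(n)=n\pm O(\log n)$.
\end{theorem}

MLS is the max-product form of Pemantle's hereditary negative lattice condition with external fields \cite{pemantle}. It is a familiar class. For positive $q$ it says that $\log q$ is M$^\natural$-concave, or gross substitutes, and for $q$ supported on the bases of a matroid it says that $\log q$ is a valuated matroid (see \cite{murota,lln}). We do not use these equivalences.

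Br\"and\'en and Huh \cite[Theorem 3.14]{bh} proved that a distribution on $k$-sets has all its positive powers SLC exactly when its logarithm is a valuated matroid. See \cite{ardila} for a non-homogeneous version. The work closest to ours is that of Baker, Huh, Kummer and Lorscheid \cite{bhkl}. They show that valuated matroids are the directions at infinity of the space of SLC distributions on a matroid. They also give a matroid on $11$ elements that has nontrivial SLC weights but only trivial valuations. We know of no earlier estimate for how the distance between the two classes grows.

Theorem~\ref{thm:two} is witnessed by a single inequality with four terms. This bears on the optimal constants of bounded coefficient ratios, which have been computed in low degree or in three variables \cite{hhsw,brs,cglww} and take values such as $2$ and $4$ there.

\begin{corollary}\label{cor}
For all large $n$ there is a matroid on $n$ elements, with bases $S$, $T$, $S-x+y$ and $T-y+x$, such that the supremum of
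\[
\frac{p(S)\,p(T)}{p(S-x+y)\,p(T-y+x)}
\]
over SLC distributions whose support is the set of bases is finite and equals $2^{2^{2^{n\pm O(\log n)}}}$.
\end{corollary}

We verify strong log-concavity by the following \emph{Lorentzian criterion} \cite[Theorems 2.25 and 2.30]{bh}. A homogeneous polynomial of degree $d\ge2$ with nonnegative coefficients is SLC if and only if its support is M-convex and the Hessian of each derivative of order $d-2$ has at most one positive eigenvalue. For multi-affine polynomials, M-convexity means that the support is the set of bases of a matroid. The eigenvalue condition is unaffected by positive diagonal congruence, and it holds for a symmetric matrix $M$ whenever
\begin{equation}\label{eq:test}
\Big(\sum_v t_v\Big)^2-t^{\top}Mt\ \ge\ 0\qquad\text{for all real vectors }t .
\end{equation}
We write $t(E)$ for the sum of the coordinates of $t$ indexed by $E$.

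\section{First Counterexample}

Fix $U\subseteq V$ of size $\lfloor n/2\rfloor$ with complement $\bar U$, and let $\chi(S)=|S\cap U|-|S\cap\bar U|$. For $0<\eta<1$ and $r\ge0$, put $\kappa=\ln(1/\eta)$ and $\mu=\kappa+\ln(2-\eta)$, and define
\begin{equation}\label{eq:first}
p(S)=\frac1Z\exp\Big(\frac\kappa2\,|S|\,(n-|S|)-\frac\mu2\,\big(|\chi(S)|-r\big)_+^2\Big).
\end{equation}
The normalizer $Z$ does not depend on $U$. For $r=0$ this is a pairwise model of the kind studied in \cite{los}. Hiding a random partition behind a threshold $r$ is a standard device \cite{sf}.

\begin{proposition}\label{prop:firstfar}
The distributions \eqref{eq:first} attain the lower bounds in Theorem~\ref{thm:one}.
\end{proposition}

\begin{proof}
For (a), take $r=0$. If $q$ is log-submodular, then
\[
\dist(p,q)^2\ \ge\ \frac{p(V)p(\varnothing)}{p(U)p(\bar U)}=(2-\eta)^{\lfloor n^2/4\rfloor},
\]
and we let $\eta\to0$.

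For (b), take $r=\delta n$ with $\delta>0$ fixed, and choose $U$ uniformly at random. By Hoeffding's inequality for sampling without replacement, a fixed set $S$ has $|\chi(S)|>r$ with probability $e^{-\Omega(n)}$. Run the algorithm on the answers $Z^{-1}\exp(\frac\kappa2|S|(n-|S|))$, which do not depend on $U$. Suppose it is limited to $e^{cn}$ queries, where $c=c(\delta)>0$ is small. With probability $1-o(1)$, all its queries and its output have $|\chi|\le r$. In that case the run on $p$ is identical, and its output has probability at least $1/Z$. On the other hand,
\[
\ln\big(Zp(U)\big)=\Big(\frac\kappa8-\frac\mu2\big(\tfrac12-\delta\big)^2\Big)n^2+O(n).
\]
The coefficient of $n^2$ tends to $-(\ln2)/8$ when $\delta\to0$ and then $\eta\to0$.
\end{proof}

\begin{proposition}\label{prop:firstslc}
The distributions \eqref{eq:first} are strongly log-concave.
\end{proposition}

\begin{proof}
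It suffices to show that $\sum_S p(S)x^Sx_0^{n-|S|}/(n-|S|)!$ is SLC, and then to set $x_0=1$. Its support consists of all integer points of a box with a given coordinate sum, so it is M-convex.

Its nonzero quadratic derivatives are indexed by the sets $S$ with $|S|\le n-2$. After scaling, the Hessian $M$ has all ones in row and column $0$, has zeros elsewhere on the diagonal, and has
\[
M_{xy}=\frac{p(S)\,p(S+x+y)}{p(S+x)\,p(S+y)}\qquad(x\ne y,\ \ x,y\in V\setminus S).
\]
The second differences of $s\mapsto\frac\mu2(|s|-r)_+^2$ lie in $[0,\mu]$. So $M_{xy}$ takes one value $\alpha\le\eta$ inside $U$, one value $\beta\le\eta$ inside $\bar U$, and one value $\gamma\in[\eta,2-\eta]$ across the partition. The left side of \eqref{eq:test} is therefore at least
\[
(1-\alpha)\,t(U\setminus S)^2+(1-\beta)\,t(\bar U\setminus S)^2+2(1-\gamma)\,t(U\setminus S)\,t(\bar U\setminus S).
\]
This is nonnegative because $|1-\gamma|\le1-\eta\le\min(1-\alpha,1-\beta)$.
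\end{proof}

\section{Second Counterexample}

We now construct an SLC distribution on $k$-sets that is far from every MLS distribution. Its zeros impose linear relations on the log-probabilities, of the kind introduced by Dress and Wenzel \cite{dw}. We arrange these relations so that they run the Fibonacci recurrence along a path through a $1/\mathrm{poly}(n)$ fraction of all $k$-sets.

SLC distributions obey such relations exactly \cite[Lemma 1.6]{bhkl}, so we cannot start the recurrence by violating one of them slightly. We start it from a quantity that is nonnegative for MLS distributions but can be slightly negative for SLC ones.

\subsection*{A long path}

The distance between two sets $S,T$ of equal size is $|S\setminus T|$, and they are \emph{adjacent} if it is $1$. The following lemma is a constant-weight version of circuit codes \cite{klee}.

\begin{lemma}\label{lem:path}
For every $s\ge1$ there is a $c$ with the following property. For all $0<K<N$, there is a sequence $Z_0,Z_1,\dots$ of at least $N^{-c}\binom NK$ subsets of size $K$ of an $N$-set, such that consecutive sets are adjacent and $|Z_j\setminus Z_{j'}|\ge\min(|j-j'|,s)$.
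\end{lemma}

\begin{proof}
By complementation, assume $K\le N/2$. Put $\rho=\lfloor N/K\rfloor\ge2$ and $\ell=s\lceil(2s+8)\log_\rho N\rceil$, so that $2^\ell\le\rho^\ell\le N^{s(2s+9)}$. If $K\le24\ell$, then $\binom NK\le(2e\rho)^{24\ell}$ is polynomial in $N$, and one set suffices. So assume $K>24\ell$.

Set aside three \emph{registers} of $\ell$ \emph{cells} each. A cell consists of $2\rho$ elements, labelled by a base-$\rho$ digit and a bit, and our sets will contain one element of each cell. There remain $N'=N-6\rho\ell\ge3N/4$ \emph{main} elements, of which we must choose $K'=K-3\ell$. In passing from $\binom NK$ to $\binom{N'}{K}$, each unit step loses a factor at most $(1-\frac{4K}{3N})^{-1}\le e^{4K/N}$. In passing on to $\binom{N'}{K'}$, each step loses at most $4\rho$. The total loss is at most $e^{24\ell}(4\rho)^{3\ell}$, which is polynomial in $N$.

List all $K'$-sets of main elements as $T_0,T_1,\dots$, with consecutive sets adjacent (the revolving door order \cite{nw}). Greedily color them with $N^{2s+8}$ colors so that distinct sets at distance at most $s+4$ get different colors. Let \emph{word} $r$ be the color of $T_r$ in base $\rho$, with each digit repeated $s$ times and paired with the bit $r\bmod2$.

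Start from $T_2$, with words $0,1,2$ in the registers. In stage $t=3,4,\dots$, first replace $T_{t-1}$ by $T_t$, and then overwrite word $t-3$ by word $t$, one cell at a time. Each step moves to an adjacent set, because $t$ and $t-3$ have different parity. Record the set after each step. This gives enough sets.

Take two sets recorded in stages $t$ and $t'$. Some register is written in neither stage. In the two sets it holds complete words $r$ and $r'$, with $t-r,\,t'-r'\in\{1,2\}$.

If $r\ne r'$, then either these words differ in at least $s$ cells, or $|T_r\setminus T_{r'}|>s+4$ and hence $|T_t\setminus T_{t'}|>s$. If $r=r'$, then $|t-t'|\le1$. The steps between the two sets then consist of writes to distinct cells and at most one main step, so the distance equals the number of steps.
\end{proof}

\subsection*{Coordinates}

Let $\sigma$ be a sufficiently large even absolute constant, and let $m=10\sigma$. Reserve $2m+11$ \emph{auxiliary} elements of $V$, each with a \emph{class} in $\{1,2,3\}$:
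\begin{itemize}
\item $D=\{e_1,e_2,e_3\}$, where $e_c$ has class $c$;
\item $y_1,\dots,y_m$ and $z_2,z_3$ of class $1$, and $y'_1,\dots,y'_m$ of class $3$;
\item a pair $P_1$ of class $3$, and pairs $P_2,P_3$, each with one element of class $1$ and one of class $2$.
\end{itemize}
Put $Y_h=\{y'_1,\dots,y'_h,y_{h+1},\dots,y_m\}$ for $0\le h\le m$.

Apply Lemma~\ref{lem:path} to the remaining $N=n-2m-11$ elements, with $K=k-m-3$ and $s=4m$. Keep $Z_0,\dots,Z_{(L+1)m}$, with $L$ as large as possible. If $c_0$ is large and $\binom nk\ge n^{c_0}$, then $0<K<N$, and $\binom NK\ge n^{-2m-11}\binom nk$ gives
\begin{equation}\label{eq:L}
L\ \ge\ n^{-c_1}\binom nk\ \ge\ 3,
\end{equation}
where $c_1$ depends only on $\sigma$. Note that no element is touched twice within $4m$ consecutive steps of the path.

For $0\le i\le L$, \emph{window} $i$ is the index interval $[im,(i+1)m]$. For even $i$, let $H_i$ consist of the intersection of the $Z_j$ in window $i$ and the auxiliary elements of class $1$. For odd $i$, let $H_i$ consist of their union and the auxiliary elements of classes $1$ and $2$. Define
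\[
d_i(S)=|(Z_{im}\cup Y_0\cup D)\cap H_i|-|S\cap H_i| .
\]

For $0\le i<L$, working in \emph{chart} $i$ means using the two coordinates $(d_i,d_{i+1})$. Of $H_i$ and $H_{i+1}$, the one with even index is contained in the one with odd index. Within the chart we give every element a class, by
\[
E_1=H_{\rm even},\qquad E_2=H_{\rm odd}\setminus H_{\rm even},\qquad E_3=V\setminus H_{\rm odd}.
\]
This agrees with the classes of the auxiliary elements.

\begin{lemma}\label{lem:coord}
\begin{enumerate}
\item[(a)] If $|S|=k$ and $|i-i'|\ge2$, then $d_i(S)+d_{i'}(S)\ge m-7$.
\item[(b)] Let $0\le i<L$ and $j=(i+1)m+t$ with $|t|\le5\sigma$. Then $Z_j\cup Y_h\cup D$ has $d_i=h+t_+$, $d_{i+1}=h+(-t)_+$, and $d_{i'}\ge5\sigma$ for all other $i'$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We first show that $|H_i\setminus H_{i'}|\ge2m$. The non-auxiliary part of $H_i$ differs from $Z_{im}$ in $m$ elements, so for $|i-i'|\ge4$ this follows from $|Z_{im}\setminus Z_{i'm}|\ge4m$. Otherwise, walk through the windows from $i$ to $i'$, backwards if necessary. An element removed on the way lies in $H_i\setminus H_{i'}$, unless it is removed in window $i$ with $i$ even or in window $i'$ with $i'$ odd. At least two full windows remain.

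For even $i$ we have $|H_i|=k-m+2$ and $d_i(S)=|H_i\setminus S|-4$. For odd $i$ we have $|H_i|=k+m+5$ and $d_i(S)=|S\setminus H_i|-1$. Hence $d_i(S)+d_{i'}(S)$ is at least
\[
\begin{cases}
|H_i\cup H_{i'}|-k-8\ \ge\ m-6&\text{if both are even,}\\
k-|H_i\cap H_{i'}|-2\ \ge\ m-7&\text{if both are odd,}\\
|H_i\setminus H_{i'}|-5\ \ge\ 2m-5&\text{if $i$ is even and $i'$ is odd.}
\end{cases}
\]

(b) Raising $h$ by one raises every coordinate by one, so take $h=0$. The coordinate $d_{i'}$ vanishes on window $i'$. Each of the first $3m$ steps away from that window replaces an element of $H_{i'}$ by one outside it. This settles $i-1\le i'\le i+2$. For the other $i'$ use (a), noting that $d_i$ or $d_{i+1}$ is zero.
\end{proof}

\subsection*{Weights}

We use two convex functions on $\R^2$, which up to sign are hives in the sense of Knutson and Tao \cite{kt}:
\[
A(a,b)=\max(0,\ 4-a,\ 4-b,\ 7-a-b,\ 6-2b),\qquad B(a,b)=\max(0,\ 2-a,\ 4-b).
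\]
Both are locally affine away from the following nine \emph{folds}, drawn in Figure~\ref{fig}:
\[
\begin{array}{llll}
\text{vertical:}&\{a=4,\ b\ge4\},&\{a=2,\ b\ge4\},&\{a=3,\ 2\le b\le3\};\\
\text{horizontal:}&\{b=4,\ a\ge2\},&\{b=3,\ a\le3\},&\{b=2,\ a\ge3\};\\
\text{diagonal:}&\{a=b,\ 3\le a\le4\},&\{a-b=1,\ a\le3\},&\{b-a=2,\ a\le2\}.
\end{array}
\]
Define
\begin{equation}\label{eq:fib}
(u_0,v_0)=(1,-1),\qquad(u_{i+1},v_{i+1})=(u_i+v_i,\ u_i).
\end{equation}
The only negative term is $v_0$, and $u_i\ge2^{(i-3)/2}$ for $i\ge2$. Put
\[
\phi_i=u_iA+v_iB,\qquad\psi_i(a)=u_i(4-a)_++v_i(2-a)_+ .
\]
Then $\phi_i(a,b)=\psi_i(a)$ for $b\ge4$, and $\phi_i(a,b)=\psi_{i+1}(b)$ for $a\ge4$. It follows that
\[
\Phi(a_0,\dots,a_L)=\sum_{i=0}^{L-1}\phi_i(a_i,a_{i+1})-\sum_{i=1}^{L-1}\psi_i(a_i)
\]
equals $\phi_i(a_i,a_{i+1})$ whenever all the other arguments are at least $4$.

With $d=(d_0,\dots,d_L)$, give each $k$-set the weight $w(S)=\sigma\,\Phi(d(S)/\sigma)$. Call $S$ \emph{flat} if $\Phi$ is affine on a neighborhood of $d(S)/\sigma$.

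\subsection*{Zeros}

A \emph{grid point} is a set $X_{j,h}=Z_j\cup Y_h$ with $j$ even and $h$ odd. Two grid points are \emph{neighbors} if they agree in one index and differ by $2$ in the other. For all grid points $X$, neighbors $X'$ of $X$, and $c\in\{1,2,3\}$, the following $k$-sets are \emph{candidates}:
\[
\text{the \emph{hub} }X\cup D,\qquad\text{the \emph{$c$-node} }X\cup\{e_c\}\cup P_c,\qquad\text{the \emph{$c$-link} }(X\cap X')\cup D\cup P_c .
\]
We add five \emph{special} candidates. Put $r=2\sigma$, $X^\circ=X_{5\sigma,r-1}-y_{r+1}$, $R_2=\{y'_r,z_2\}$ and $R_3=\{y'_{r+1},z_3\}$. The special candidates are $C^*=X^\circ\cup R_2\cup R_3$ and, for $c=2,3$,
\[
C'_c=X^\circ\cup R_c\cup(D-e_c),\qquad C''_c=X^\circ\cup R_c\cup\{y_{r+1},e_c\}.
\]

\begin{lemma}\label{lem:stable}
No two candidates are adjacent.
\end{lemma}

\begin{proof}
Hubs, nodes and links meet $D\cup P_1\cup P_2\cup P_3$ in one of the patterns $D$, $P_c+e_c$, $D\cup P_c$. Of two different patterns, one has at least two elements outside the other. So consider candidates with the same pattern.

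Distinct grid points are at distance at least $2$, which handles hubs and nodes. For a link, $X\cap X'$ has the form $Z_j\cup(Y_h\cap Y_{h+2})$ or $(Z_j\cap Z_{j+2})\cup Y_h$. These two forms differ by two in their number of non-auxiliary elements. Within one form, changing $h$ replaces at least two elements. So does changing $j$: for the second form, note that $|(Z_j\cap Z_{j+2})\setminus Z_{j'+2}|\ge4-2$ when $j'\ge j+2$.

The five special candidates are pairwise nonadjacent by inspection. They avoid every $P_c$, so they are not adjacent to nodes or links. Each of them contains $z_2$ or $z_3$, and contains $y_r$ together with $y'_r$ or $y'_{r+1}$. A hub does neither, since its index $h$ is odd. So each special candidate has two elements outside any hub.
\end{proof}

Let $\cC$ be the family of flat candidates. Our distribution is
\begin{equation}\label{eq:second}
p(S)\ \propto\ \begin{cases}\exp\big(-w(S)/(2n)\big)&\text{if }|S|=k\text{ and }S\notin\cC,\\[2pt]0&\text{otherwise.}\end{cases}
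\end{equation}

\begin{proposition}\label{prop:secondfar}
For $p$ in \eqref{eq:second}, every MLS distribution $q$ satisfies $\ln\dist(p,q)\ge u_{L-1}/(4n)$.
\end{proposition}

\begin{proof}
We may assume that $q$ has the same support as $p$. Put $f=-\ln q$.

\medskip\noindent\emph{Step 1: three-term relations.}
Let $|Q|=k-2$, let $x,x',y,y'\notin Q$ be distinct, and write $q_{xy}=q(Q+x+y)$. Log-submodularity of the max-marginal with $W=\{y,y'\}$, at the sets $Q+x$ and $Q+x'$, reads
\[
q_{xx'}q_{yy'}\lambda_y\lambda_{y'}\le\max(q_{xy}\lambda_y,\,q_{xy'}\lambda_{y'})\cdot\max(q_{x'y}\lambda_y,\,q_{x'y'}\lambda_{y'}).
\]
For $\lambda_y=q_{xy'}+\eta$ and $\lambda_{y'}=q_{xy}+\eta$, the first maximum is at most $\lambda_y\lambda_{y'}$. Cancelling, letting $\eta\to0$ and permuting the four elements, we find that
\begin{equation}\label{eq:three}
\text{the maximum of }\ q_{xx'}q_{yy'},\ \ q_{xy}q_{x'y'},\ \ q_{xy'}q_{x'y}\ \text{ is attained at least twice.}
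\end{equation}

Let $C\in\cC$. By Lemma~\ref{lem:stable}, $f$ is finite on all sets adjacent to $C$. When $C=Q+x+x'$, the first product in \eqref{eq:three} vanishes, so the other two are equal. Hence there is a function $\theta_C:V\to\R$ with
\[
f(C-x+y)=\theta_C(y)-\theta_C(x)\qquad(x\in C,\ y\notin C).
\]
Fix one, and define
\[
\nabla_1(C)=\theta_C(e_2)-\theta_C(e_3),\qquad\nabla_3(C)=\theta_C(e_1)-\theta_C(e_2),\qquad\nabla_2=\nabla_1+\nabla_3 .
\]
Say that $C,C'\in\cC$ are \emph{$c$-joined} if $C\setminus C'$ or $C'\setminus C$ equals $D-e_c$. In that case $\nabla_c(C)=\nabla_c(C')$. Indeed, if $C=Q+x+x'$ and $C'=Q+y+y'$, then both $\theta_C(x)-\theta_C(x')$ and $\theta_{C'}(x)-\theta_{C'}(x')$ equal $f(Q+x+y)-f(Q+x'+y)$.

Provided they are flat, a $c$-node is $c$-joined to the hub and to the $c$-links at its grid point. We conclude:
\begin{equation}\label{eq:transport}
\parbox{0.8\textwidth}{two flat hubs have the same $\nabla_c$ if they are connected by a grid path whose $c$-nodes and $c$-links are all flat.}
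\end{equation}

\medskip\noindent\emph{Step 2: crossing a fold.}
In chart $i$, define the \emph{slope} $(\alpha,\beta)$ of a flat hub to be $(\nabla_3,\nabla_1)$ if $i$ is even, and $(\nabla_1,\nabla_3)$ if $i$ is odd. Thus $\beta$ in chart $i$ is $\alpha$ in chart $i+1$.

Let $\Omega=\{(a,b):|a-b|\le5,\ 1\le\min(a,b)\le8\}$. For $(a,b)\in\Omega$, let $[a,b]_i$ be the hub at the grid point
\[
j=(i+1)m+2\lfloor\sigma(a-b)/2\rfloor,\qquad h=2\lfloor\sigma\min(a,b)/2\rfloor+1 .
\]
Fix a segment in $\Omega$ whose endpoints lie on no fold. We claim that, if $\sigma$ is large enough in terms of the segment alone, then the hubs of the endpoints are flat and have
\begin{itemize}
\item the same $\beta$, if the segment meets only vertical folds;
\item the same $\alpha$, if it meets only horizontal folds;
\item the same $\alpha+\beta$, if it meets only diagonal folds.
\end{itemize}

Rounding the points of the segment as above gives a grid path, after inserting a grid point wherever both indices change at once. By Lemma~\ref{lem:coord}(b), the hubs, nodes and links of this path have $(d_i,d_{i+1})/\sigma$ within $O(1/\sigma)$ of the segment, and all their other coordinates exceed $4\sigma$. So the two end hubs are flat, and the nodes and links avoid all folds that the segment misses.

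The folds that the segment meets are avoided by parity. On $k$-sets, the quantities
\[
\ell_1=d_{\rm even},\qquad\ell_2=d_{\rm even}-d_{\rm odd},\qquad\ell_3=d_{\rm odd}
\]
satisfy $\ell_c(S)=\pm|S\cap E_c|+\text{const}$. At our hubs, $\ell_1$ and $\ell_3$ are odd and $\ell_2$ is even. A $c$-node arises from a hub by replacing $D-e_c$ with $P_c$, and a $c$-link arises by replacing $X\setminus X'$ with $P_c$. The pair $D-e_c$ misses $E_c$. The pair $X\setminus X'$ lies in a single class, because the two steps from $Z_j$ to $Z_{j+2}$ belong to the same window, $i$ or $i+1$. Finally, $|P_c\cap E_c|$ is $0$ for $c=1,3$ and is $1$ for $c=2$. Hence $\ell_c$ is odd on all $c$-nodes and $c$-links of the path.

If $\ell_c$ is constant along a fold, its value there is a multiple of $\sigma$, and so is even. Thus $c$-nodes and $c$-links avoid all folds of that direction. For even $i$, the directions for $c=1,2,3$ are vertical, diagonal and horizontal. For odd $i$ the order is reversed. The claim now follows from \eqref{eq:transport}.

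\medskip\noindent\emph{Step 3: the recurrence.}
We apply the claim to eleven fixed segments, so one constant $\sigma$ serves all charts. In chart $i$, measure slopes relative to that of $[5,10]_i$.

The segment from $(5,10)$ to $(10,5)$ meets no fold, so $[10,5]_i$ has relative slope $(0,0)$. The segments from $(5,10)$ to $(3,8)$ and from $(3,8)$ to $(1,6)$ meet only vertical folds. So we can write the relative slopes of $[3,8]_i$ and $[1,6]_i$ as $(u'_i,0)$ and $(u'_i+v'_i,0)$. Each row below is then determined by two segments, each of which meets only folds of the stated direction.
\begin{center}
\begin{tabular}{llll}
\toprule
point&first segment from&second segment from&relative slope\\
\midrule
$(2,\frac72)$&$(3,8)$, horizontal&$(1,6)$, diagonal&$(u'_i,\ v'_i)$\\
$(8,3)$&$(10,5)$, horizontal&$(2,\frac72)$, diagonal&$(0,\ u'_i+v'_i)$\\
$(2,2)$&$(2,\frac72)$, horizontal&$(8,3)$, vertical&$(u'_i,\ u'_i+v'_i)$\\
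$(6,1)$&$(8,3)$, horizontal&$(2,2)$, diagonal&$(0,\ 2u'_i+v'_i)$\\
\bottomrule
\end{tabular}
\end{center}
For $i<L-1$ we have $[10,5]_i=[5,10]_{i+1}$, $[8,3]_i=[3,8]_{i+1}$ and $[6,1]_i=[1,6]_{i+1}$. Therefore $u'_{i+1}=u'_i+v'_i$ and $u'_{i+1}+v'_{i+1}=2u'_i+v'_i$. In other words, $(u'_i,v'_i)$ obeys the recurrence in \eqref{eq:fib}.

\medskip\noindent\emph{Step 4: the initial values.}
Work in chart $0$. Since $u_1=0$, the function $\phi_0$ vanishes near the segment from $(10,5)$ to $(8,3)$. All nodes and links along that segment are therefore flat, and \eqref{eq:transport} gives $u'_0+v'_0=0$.

We next show that $v'_0\ge0$. Near the column $j=5\sigma$, all coordinates other than $d_0$ exceed $4\sigma$. So a set there is flat whenever $d_0\notin\{2\sigma,4\sigma\}$. In this column, and for $c=2,3$, the hub and the $c$-node with index $h$ have $d_0=h$, while the $c$-link between $h$ and $h+2$ has $d_0=h+1$.

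Let $C_\pm=X_{5\sigma,r\pm1}\cup D$, recalling that $r=2\sigma$. By \eqref{eq:transport}, $C_+$ has the same $\nabla_2,\nabla_3$ as $[3,8]_0$, and $C_-$ has the same $\nabla_2,\nabla_3$ as $[1,6]_0$. Like $C_-$, each special candidate has exactly two elements of class $1$ outside $X^\circ$. It thus has $d_0=r-1$ and is flat. Consecutive sets in the sequence $C^*,C'_c,C''_c,C_-$ are $c$-joined, and so
\[
\nabla_c(C^*)-\nabla_c(C_+)=v'_0\qquad(c=2,3).
\]

Let $Q=X_{5\sigma,r+1}+y_r$, so that $C^*=Q+z_2+z_3$. For $c=1,2,3$,
\[
f\big(Q\cup(D-e_c)\big)+f(Q+z_2+e_c)=\theta_{C_+}(y_r)-\theta_{C_+}(e_c)+\theta_{C^*}(e_c)-\theta_{C^*}(z_3).
\]
Up to a common constant, these three sums are $v'_0,\,0,\,0$. By \eqref{eq:three} their minimum is attained at least twice, so $v'_0\ge0$.

\medskip\noindent\emph{Step 5: conclusion.}
Steps 3 and 4 give $(u'_i,v'_i)=-v'_0\cdot(u_i,v_i)$, and hence $u'_{L-1}\le0$. Let $(y,x)=(e_1,e_2)$ if $L-1$ is even, and $(y,x)=(e_2,e_3)$ otherwise. Put $S=[3,8]_{L-1}-y+z_2$ and $T=[5,10]_{L-1}-x+z_2$. By the definition of $u'_{L-1}$,
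\begin{equation}\label{eq:ratio}
\varrho(q):=\frac{q(S)\,q(T)}{q(S-x+y)\,q(T-y+x)}=\exp(u'_{L-1})\le1 .
\end{equation}
Replacing $x$ by $y$ lowers $d_{L-1}$ by one and leaves $d_L$ unchanged. Also $\phi_{L-1}$ equals $u_{L-1}(4-a)$ near $(3,8)$ and vanishes near $(5,10)$. Thus $\varrho(p)=\exp(u_{L-1}/(2n))$. The proposition follows from $\varrho(p)\le\dist(p,q)^2\varrho(q)$.
\end{proof}

\begin{proposition}\label{prop:secondslc}
The distribution \eqref{eq:second} is strongly log-concave.
\end{proposition}

\begin{proof}
We first check basis exchange for the support. Let $S,T$ be in the support and $x\in S\setminus T$. If they are adjacent, exchanging $x$ gives $T$. Otherwise there are two adjacent sets of the form $S-x+y$ with $y\in T\setminus S$, and by Lemma~\ref{lem:stable} at most one of them lies in $\cC$.

Now fix $Q$ of size $k-2$. The corresponding Hessian has zero diagonal and entries $p(Q+x+y)$ for distinct $x,y\notin Q$. Each coordinate varies by at most $2$ over the $k$-sets containing $Q$, and $8\sigma+2<m-7$. By Lemma~\ref{lem:coord}(a), there is therefore a chart $i$ such that all coordinates other than $d_i,d_{i+1}$ exceed $4\sigma$ on all these sets.

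In this chart, adding an element of class $c$ moves $(d_i,d_{i+1})$ by a vector $\xi_c$, where $\xi_1=(-1,-1)$, $\xi_2\in\{(0,-1),(-1,0)\}$ and $\xi_3=0$. Let $\pi=(d_i(Q),d_{i+1}(Q))$ and $\tilde\phi(\zeta)=\sigma\phi_i(\zeta/\sigma)$. If $x,y$ have classes $c,c'$, then
\[
w(Q+x+y)=\omega_{cc'}:=\tilde\phi(\pi+\xi_c+\xi_{c'}).
\]
Like every symmetric $3\times3$ matrix, $\omega$ can be written as $\omega_{cc'}=\gamma_c+\gamma_{c'}+\delta_c\mathbf 1[c=c']$. Here
\[
\delta_1=\omega_{11}+\omega_{23}-\omega_{12}-\omega_{13},
\]
and $\delta_2,\delta_3$ are given by the symmetric formulas. We need two facts about these numbers. Both use the triangulation of the plane by the lines on which $a$, $b$ or $a-b$ is an integer. The rescaled functions $A$ and $B$ are affine on each of its triangles.

First, $\delta_c\ge-2$. The two points with a minus sign in $\delta_c$ span an edge of the triangulation, and the two points with a plus sign have the same midpoint. By convexity, the analogous expressions for $A$ and for $B$ are nonnegative. The one for $B$ is at most $2$, since $B$ is $1$-Lipschitz in the maximum norm. Now use $u_i\ge0$ and $v_i\ge-1$.

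Second, if $Q+x+y\in\cC$ and $x,y$ have different classes $c,c'$, then $\delta_c=\delta_{c'}=0$. Indeed, flatness makes $\tilde\phi$ affine on the union of the six triangles around $\pi+\xi_c+\xi_{c'}$. This hexagon contains all points that occur in $\delta_c$ and $\delta_{c'}$.

The pairs $\{x,y\}$ with $Q+x+y\in\cC$ are disjoint by Lemma~\ref{lem:stable}. Together with the remaining singletons, they partition $V\setminus Q$ into \emph{blocks}. Put $\tau_c=\exp(-\delta_c/(2n))\le e^{1/n}$. After scaling away the $\gamma_c$, the Hessian $M$ has entry $0$ within a block, $\tau_c$ between elements of class $c$ in different blocks, and $1$ elsewhere. For a block $F$, let $\tau_F=\tau_c$ for any class $c$ that meets $F$. This is well defined by the second fact. Then
\[
\Big(\sum_vt_v\Big)^2-t^\top Mt=\sum_{c=1}^3(1-\tau_c)\,t(E_c\setminus Q)^2+\sum_F\tau_F\,t(F)^2 .
\]
Only classes with $\tau_c>1$ contribute negative terms. By the second fact, such a class is a union of at most $n$ blocks. Since $n(\tau_c-1)\le\tau_c$, the Cauchy--Schwarz inequality gives
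\[
(\tau_c-1)\,t(E_c\setminus Q)^2\le\tau_c\sum_{F\subseteq E_c}t(F)^2 .
\]
Hence \eqref{eq:test} holds, and the Lorentzian criterion applies.
\end{proof}

\section{Optimality}

We now show that neither counterexample can be substantially improved. Inequality \eqref{eq:lattice} below iterates the $2$-Rayleigh inequality of \cite{bh}, as Hu and Xiao \cite{hx} do for Lorentzian polynomials. The quadratic correction is that of Chierichetti, Dasgupta and Kumar \cite{cdk}. We include the argument to cover non-homogeneous distributions with zeros.

\begin{proposition}\label{prop:upperone}
Every SLC distribution $p$ satisfies
\begin{equation}\label{eq:lattice}
p(S\cup T)\,p(S\cap T)\le2^{|S\setminus T|\,|T\setminus S|}\,p(S)\,p(T).
\end{equation}
Consequently $q(S)\propto p(S)\,2^{|S|(n-|S|)/2}$ is log-submodular, and $\dist(p,q)\le2^{\lfloor n^2/4\rfloor/2}$.
\end{proposition}

\begin{proof}
Let $R$ be in the support, and let $h$ be the derivative of $g_p$ in the variables of $R$. Then $h$ is positive on the closed orthant. Using subscripts for derivatives, the Hessian of $\log h$ has diagonal entries $-(h_i/h)^2$. Its principal $2\times2$ minors are nonnegative, so $h\,h_{ij}\le2h_ih_j$. At the origin this gives
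\[
p(R)\,p(R+i+j)\le2\,p(R+i)\,p(R+j).
\]
It also shows that $h_i/h^2$ is nonincreasing in each variable. If some set in the support contains $R+i$, then $h_i(1,\dots,1)>0$, and so $p(R+i)=h_i(0)>0$.

Thus, if the left side of \eqref{eq:lattice} is nonzero, all sets between $S\cap T$ and $S\cup T$ are in the support. Order the elements of $S\setminus T$ and of $T\setminus S$, and multiply the local inequalities over the resulting rectangular grid. The product telescopes to \eqref{eq:lattice}. The factor $2^{|S|(n-|S|)/2}$ cancels the constant in \eqref{eq:lattice} exactly, and it lies between $1$ and $2^{\lfloor n^2/4\rfloor/2}$.
\end{proof}

Submodular functions can be minimized with polynomially many queries \cite{gls}. Applying this to $\log q$, we obtain Theorem~\ref{thm:one} from Propositions~\ref{prop:firstfar}, \ref{prop:firstslc} and \ref{prop:upperone}.

\begin{proposition}\label{prop:uppertwo}
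If $p$ is SLC and its support has $\nu$ sets, then some MLS distribution $q$ has $\log_2\dist(p,q)\le n^{O(n\nu)}$.
\end{proposition}

\begin{proof}
Let $f=\log_2p$, a vector indexed by the support. Fix $W\subseteq V$, sets $S,T\subseteq V\setminus W$, and sets $I,J\subseteq W$ such that $S\cup T\cup I$ and $(S\cap T)\cup J$ are in the support. Substituting $x_v=2^{t_v}$ for $v\in W$ preserves strong log-concavity. Apply \eqref{eq:lattice} to the result, and bound each sum on the right by $2^n$ times its largest term. With $\kappa=n^2/4+2n$, we get for all $t\in\R^W$ that
\begin{multline*}
f(S\cup T\cup I)+f((S\cap T)\cup J)+t(I)+t(J)\\
\le\ \kappa+\max_{I',J'\subseteq W}\big[f(S\cup I')+f(T\cup J')+t(I')+t(J')\big].
\end{multline*}
The maximum is over pairs for which both sets are in the support, and such pairs exist.

By linear programming duality, there is a random pair $(I',J')$ with $\mathbb E[\mathbf 1_{I'}+\mathbf 1_{J'}]=\mathbf 1_I+\mathbf 1_J$ and
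\begin{equation}\label{eq:row}
f(S\cup T\cup I)+f((S\cap T)\cup J)-\mathbb E\big[f(S\cup I')+f(T\cup J')\big]\le\kappa .
\end{equation}
We may take its law to be a basic solution of a system of at most $n+1$ equations with coefficients in $\{0,1,2\}$. Its probabilities then have a common denominator at most $\Delta=(2n+2)^{n+1}$. Clear denominators in \eqref{eq:row}, and collect these inequalities over all $W,S,T,I,J$. This gives an integer matrix $G$ with $Gf\le\kappa\Delta\mathbf 1$, whose rows have $\ell_1$-norm at most $4\Delta$.

We use the following sensitivity theorem \cite[Theorem 10.5]{schrijver}. Suppose an integer matrix $G$ with $\nu$ columns has all subdeterminants at most $\Theta$ in absolute value, that $Gf\le b$, and that the system $Gx\le b'$ is feasible. Then this system has a solution $f'$ with $\|f-f'\|_\infty\le\nu\Theta\|b-b'\|_\infty$. Taking $\Theta=(4\Delta)^\nu$ and $b'=0$, we get $f'$ with $Gf'\le0$ and $\|f-f'\|_\infty\le n^{O(n\nu)}$.

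The vector $f'$ satisfies every inequality \eqref{eq:row} with $\kappa=0$. An expectation is at most a maximum, so $f'$ also satisfies the preceding display with $\kappa=0$. This says that the distribution $q\propto2^{f'}$ on the support of $p$ is MLS.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two} and Corollary~\ref{cor}]
The upper bounds are Proposition~\ref{prop:uppertwo} with $\nu\le\binom nk$ and with $\nu\le2^n$. Propositions~\ref{prop:secondfar} and \ref{prop:secondslc} give
\[
\log_2\log_2\Gamma(n,k)\ge L/2-4-\log_2n .
\]
By \eqref{eq:L}, this is at least $n^{-c_0}\binom nk$ once $c_0\ge c_1+4$. Taking $k=\lfloor n/2\rfloor$ gives the lower bound on $\Gamma(n)$.

For the corollary, use the same $k$, the support of \eqref{eq:second}, and the ratio $\varrho$ in \eqref{eq:ratio}. The distribution \eqref{eq:second} gives the lower bound. Proposition~\ref{prop:uppertwo} and \eqref{eq:ratio} give $\log_2\varrho\le n^{O(n2^n)}$ for every SLC distribution with this support.
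\end{proof}

\section{Illustration}

Figure~\ref{fig} shows the two-parameter family $uA+vB$ behind the second counterexample. Folds of weights $u$ and $v$ enter at the top, and folds of weights $u+v$ and $u$ leave on the right, where they enter the next chart. Strong log-concavity permits the starting weights to be a small positive multiple of $(1,-1)$. For an MLS distribution the multiple cannot be positive, and the charts that follow amplify the difference.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=0.95]
\draw[gray] (-1.4,0) rectangle (6.5,7.5);
\foreach \x in {0,...,6} \node[below] at (\x,0) {\small $\x$};
\foreach \y in {1,...,7} \node[left] at (-1.4,\y) {\small $\y$};
\node at (2.6,-0.8) {$a$};
\node at (-2.2,3.75) {$b$};
\draw[very thick,orange] (4,7.5)--(4,4)--(6.5,4) (4,4)--(3,3)--(-1.4,3) (3,3)--(3,2)--(6.5,2) (3,2)--(1,0);
\draw[very thick,violet,dashed] (2,7.5)--(2,4)--(6.5,4) (2,4)--(-1.4,0.6);
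\node at (5.2,5.5) {\small $(0,0)$};
\node at (3,5.5) {\small $(u,0)$};
\node at (0.3,5.5) {\small $(u+v,0)$};
\node at (2.5,3.5) {\small $(u,v)$};
\node at (5,3) {\small $(0,u+v)$};
\node at (1.2,1.7) {\small $(u,u+v)$};
\node at (4.4,1) {\small $(0,2u+v)$};
\node at (-0.5,2.6) {\small $(u+v,u)$};
\fill (2,7) circle (2.5pt);
\end{tikzpicture}
\caption{The folds of $A$ (solid) and $B$ (dashed). Each cell is labelled with the negative gradient of $uA+vB$. The dot marks the place in chart $0$ where the five special zeros force $v'_0\ge0$.}
\label{fig}
\end{figure}

The example tolerates two changes. First, the proof of Proposition~\ref{prop:secondslc} works with any smaller positive number in place of $1/(2n)$. Take $k=\lfloor n/2\rfloor$ and divide $w$ by $\sqrt{u_{L-1}}$. All positive powers of the resulting distribution, up to a doubly exponential exponent, are SLC. Yet it is still triply exponentially far from every MLS distribution. So the characterization of valuated matroids in \cite[Theorem 3.14]{bh} fails, even approximately, if one tests only exponents up to $2^{2^{n-c\log n}}$, for a suitable constant $c$.

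Second, the distribution can be made positive on all $k$-sets, by giving each $C\in\cC$ the unnormalized weight $\eta\exp(-w(C)/(2n))$ with $0<\eta<1$. Each scaled Hessian is then a convex combination of the one above and the one obtained for $\cC=\varnothing$, and both satisfy \eqref{eq:test}. The set of MLS distributions is compact, and an upper bound on distortion passes to limits. Hence, as $\eta\to0$, the lower bound of Proposition~\ref{prop:secondfar} holds for these distributions up to an error that tends to zero.

\end{document}
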